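# Long-Horizon Tracking with Compressed Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed predictive state representation (CPSR) models a system with $n$ core tests by regression on $d<n$ random projections. Existing analyses bound the error of its predicted probabilities. However, the fitted-$Q$ planner used with CPSRs reads only the recursively updated compressed state. We ask whether this state is correct. For Gaussian projections, and under explicit regularity conditions, we determine the angle between the state and its ideal value, simultaneously for all histories of all lengths. The state follows a ridge-regularized filter, which is the true filter if the system is 1-sparse or its tests are whitened. Its noise obeys a renewal equation driven by perceptual aliasing, and this yields a sharp threshold for $d$. Above the threshold, a fixed linear map recovers the filter's state forever, up to scale and a vanishing entrywise error. Below it, the compressed state becomes nearly orthogonal to its ideal value. Among 1-sparse systems the threshold can be as large as $n/2$ or as small as a power of $\log n$. Thus a CPSR can support optimal planning at a dimension where no linear model can predict.

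## 1. Introduction

An agent in a partially observable domain needs a running summary of its past. A predictive state representation (PSR) uses the success probabilities of $n$ core tests for this purpose (Littman et al., 2001). Hamilton et al. (2014) reduce the cost of learning such a model by projecting the tests onto $d<n$ random directions. They then plan by passing the compressed states to fitted-$Q$ iteration (Ernst et al., 2005).

### 1.1 From Predicting to Tracking

The analysis of Hamilton et al. concerns the probability that the model assigns to a sequence of fixed length. It is most informative when the covariance of the tests has rapidly decaying eigenvalues. When the spectrum is flat, no model of small dimension predicts the tests well.

Their planner needs something different. It learns from real transitions and rewards, and it uses the model only to turn histories into states. The update renormalizes the state at each step, so an operator that is wrong by a large scalar factor does no harm. On the other hand, each update adds cross-talk between the projected tests, and the same random matrix is reused indefinitely. We therefore ask: *how large must the projection be for the compressed state to remain correct?*

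### 1.2 A Threshold for Tracking

The answer comes from a balance between two effects. The projection adds noise in all directions, and each observation removes the noise that is inconsistent with it. The surviving noise produces further cross-talk at the next step. Tracking succeeds when one unit of noise produces, over its lifetime, less than one unit of new noise.

Section 3 makes this precise. Theorem 1 gives the alignment of the state after every regular history, with an error that does not grow with its length, and Corollary 2 locates the threshold. Section 4 evaluates the threshold on a family of domains and separates tracking from prediction exponentially. Section 5 discusses limitations and earlier work. Appendix A contains the proofs.

## 2. Compressed Predictive State Representations

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. A *symbol* $\sigma\in\mathcal A\times\mathcal O$ is an action-observation pair. A history is *possible* if its observations have positive probability given its actions.

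### 2.2 The PSR Model

Let $\mathcal Q$ be a minimal core set of $n$ tests, and let $m_h$ be their prediction vector after a possible history $h$. There are matrices $M_\sigma$ with $m_{h\sigma}\propto M_\sigma m_h$. The system is *$k$-sparse* if each $m_h$ has at most $k$ non-zero entries.

Let $P$ be the matrix of joint probabilities of the core tests and the training histories, and let $P_\sigma=M_\sigma P$ be the same matrix with $\sigma$ appended to each history. We assume that $\Sigma=PP^\top$ is invertible.

### 2.3 The Compressed Model

Let $\Phi\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. As in the analysis of Hamilton et al., only tests are compressed. The CPSR has parameters
$$
c_\emptyset=\Phi m_\emptyset,\qquad C_\sigma=\Phi P_\sigma(\Phi P)^\dagger=\Phi M_\sigma\Sigma\Phi^\top G^{-1},\qquad G=\Phi\Sigma\Phi^\top .
$$
Its state after $h=\sigma_1\cdots\sigma_t$ is a scalar multiple of $c_h=C_{\sigma_t}\cdots C_{\sigma_1}c_\emptyset$. Our statements concern directions, so the normalizer plays no role.

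A fixed change of basis gives an equivalent model, and we work with
$$
y_h=G^{-1}c_h .
$$
When $d\ll\operatorname{tr}\Sigma/\|\Sigma\|$, the matrix $G$ is close to a multiple of the identity, so this hardly changes angles.

## 3. Theoretical Analysis of Tracking

We first define the filter that the CPSR follows and a measure of the noise around it. Both depend only on the system, $\Sigma$ and $d$. We then state the main result.

### 3.1 Preliminaries

#### 3.1.1 The Ridge Filter

Rescaling $\Sigma$ does not change the CPSR. We choose the unique scale at which
$$
R=(I+\Sigma)^{-1},\qquad D=I-R
$$
satisfy $\operatorname{tr}D=d$, and we put $\bar d=d-\operatorname{tr}D^2$. Ridge regression of $P_\sigma$ on $P$ with $d$ degrees of freedom gives the operator $M_\sigma D$. The *ridge filter* and the *ideal state* are
$$
\tilde m_\emptyset=m_\emptyset,\qquad \tilde m_{h\sigma}=M_\sigma D\,\tilde m_h,\qquad y_h^\star=G^{-1}\Phi\tilde m_h .
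$$

Call the system *balanced* if every $m_h$ is an eigenvector of $\Sigma$. Then $\tilde m_h\propto m_h$, so the ideal state is the compression of the true predictive state. A 1-sparse system is always balanced, because $\Sigma$ is diagonal. Any system becomes balanced if its tests are whitened before projection.

#### 3.1.2 Ambiguity

Fix $h=\sigma_1\cdots\sigma_t$ with $\tilde m_h\ne0$. Let $v_i$ be the unit vector in the direction of $R\tilde m_{\sigma_1\cdots\sigma_i}$, and write $v_h=v_t$. In a balanced system $v_h=m_h/\|m_h\|$. Define
$$
A_i=\frac{RM_{\sigma_i}\Sigma}{\|RM_{\sigma_i}\Sigma v_{i-1}\|},\qquad N_i=(I-v_iv_i^\top)A_i .
$$
Since $A_iv_{i-1}=v_i$, we have $N_iv_{i-1}=0$, and hence
$$
N_i\cdots N_{j+1}=(I-v_iv_i^\top)A_i\cdots A_{j+1}. \tag{1}
$$
This matrix is the Jacobian of $v_i$ with respect to $v_j$. For $j<i$ put
$$
J_{i,j}=N_i\cdots N_{j+1}R,\qquad a_{i,j}=\|J_{i,j}\|_F^2/\bar d .
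$$

We call $a_{i,j}$ the *ambiguity* of the interval from $j$ to $i$. For example, suppose that a 1-sparse system has $\Sigma\propto I$ and that the $M_\sigma$ are partial permutations. Then $a_{i,j}$ is $1/d-1/n$ times the number of incorrect states consistent with $\sigma_{j+1}\cdots\sigma_i$.

Finally, define
$$
r_0=1,\qquad r_i=1+\sum_{j<i}a_{i,j}r_j,\qquad r_h=r_t. \tag{2}
$$

#### 3.1.3 Regular Histories

We say that $h$ is *$(\Lambda,\eta)$-regular* if $\tilde m_h\neq0$ and, for all $0\le j<i\le t$:

- **(R1)** $\|A_i\|\le\Lambda$ and $\|A_i\|_*\le\Lambda d$.
- **(R2)** $\|N_i\cdots N_{j+1}\|\le\Lambda e^{-(i-j)/\Lambda}$.
- **(R3)** $|\langle J_{i,j},X\rangle|\le\eta d$ for $X=I$, for $X=D$, and for $X=J_{i,j'}$ with $j'\ne j$.
- **(R4)** $r_i\le\Lambda$.

The first condition limits the gain of a single update. The second says that the uncompressed filter forgets perturbations. The third excludes coherent accumulation of noise; in the permutation example it holds if no non-empty word returns more than $\eta d$ states to themselves. The fourth is removed in Corollary 2. Prefixes of regular histories are regular.

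### 3.2 Error of the Tracked State

**Theorem 1.** *There is an absolute constant $C_0\ge 3$ with the following property. Let*
$$
\Lambda\ge\max\{C_0,\ \log n,\ \log|\mathcal A\times\mathcal O|,\ \|\Sigma\|\},\qquad \delta=\eta+d^{-1/8},
$$
*and suppose that $\epsilon=\Lambda^{C_0}\delta\le1$. With probability at least $1-e^{-\Lambda}$, every $(\Lambda,\eta)$-regular history $h$, of any length, has $y_h\neq0$ and satisfies*
$$
\left|\cos^2\angle(y_h,y_h^\star)-\frac1{r_h}\right|\le\epsilon \tag{3}
$$
*and, for some scalar $z_h\neq0$,*
$$
\left\|\Phi^\top y_h/z_h-v_h\right\|_\infty\le\epsilon. \tag{4}
$$
*On the same event, these conclusions persist if $c_\emptyset$ and the $C_\sigma$ are replaced by estimates with relative error at most $\delta$ in norm.*

Equation (3) is two-sided, so (2) gives the actual noise level. Equation (4) shows that this noise is spread thinly: even if it makes up 99% of the state, the signal can be read off with vanishing entrywise error. The last sentence covers estimated models, with a tolerance independent of the horizon.

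The condition on $\|\Sigma\|$ places us in the flat regime. If $d\le\operatorname{tr}\Sigma/(2\|\Sigma\|)$, then $d\ge\operatorname{tr}\Sigma/(1+\|\Sigma\|)$ forces $\|\Sigma\|\le1$. A $k$-sparse system has $\|\Sigma\|\le k\max_i\Sigma_{ii}$ by Cauchy–Schwarz. So if its tests are equally weighted, the condition holds for all $d\le n/(2k)$.

### 3.3 The Tracking Threshold

Define the *fidelity* of the CPSR and the *load* on it by
$$
F=\inf_h\cos^2\angle(y_h,y_h^\star),\qquad \gamma=\sup_h\sum_{j<|h|}a_{|h|,j}.
$$
Here $h$ ranges over all possible histories, and the cosine is zero if $y_h=0$. Put $\beta=1/(200C_0)$. In both corollaries, $\Lambda$ satisfies the lower bound in Theorem 1.

**Corollary 2.** *Suppose that all possible histories satisfy (R1)–(R3), with $\Lambda\le d^\beta$ and $\eta\le d^{-1/8}$. With probability at least $1-e^{-\Lambda}$,*
$$
\left|F-\frac1{\sup_hr_h}\right|\le d^{-\beta}.
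$$
*Moreover $1/\sup_hr_h\ge\max\{0,1-\gamma\}$, with equality if $a_{i,j}$ is a function of $i-j$ alone.*

For such homogeneous systems, the threshold is exactly $\gamma=1$. If we give up the sharp constant, condition (R3) is unnecessary.

**Corollary 3.** *There is an absolute constant $C_1$ with the following property. Suppose that every $M_\sigma$ has rank at most $\kappa$, and that all possible histories satisfy $\|A_i\|\le\Lambda$ and (R2). If $0<\epsilon<1$ and $d\ge\kappa(\Lambda/\epsilon)^{C_1}$, then with probability at least $1-e^{-\Lambda}$ we have $F\ge1-\epsilon$, and (4) holds for all possible histories.*

## 4. Planning with Tracked States

In a 1-sparse system, $v_h$ is a coordinate vector, and its index determines $m_h$. If (4) holds with $\epsilon<1/2$, this index is the position of the largest entry of $|\Phi^\top G^{-1}c_h|$. Every policy that is a function of the predictive state is then exactly a function of the CPSR state. This is the sufficiency property on which fitted-$Q$ planning relies.

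### 4.1 A Register Domain

We use a variant of the rotate register (Singh et al., 2004). A state consists of a location $p\in\mathbb Z_\nu$ and a word $x\in\mathbb Z_q^b$, where $\nu\ge1$ and $q,b\ge2$. The start state is fixed. Action $a\in\mathbb Z_q$ emits the observation $(p,x_1)$ and moves to
$$
\bigl(p+1,\ (x_2,\dots,x_b,x_1+a)\bigr).
$$
Taking action $0$ for $b$ steps reveals the state. The possible outcomes form a core set of $n=\nu q^b$ tests, for which the system is 1-sparse. We weight the states equally in training, so $\Sigma\propto I$. Put
$$
K=\sum_{i=1}^{b-1}(q^i-1).
$$

**Proposition 4.** *Let $d\to\infty$ with $\log n\le d^\beta/2$, with $K/d$ bounded, and with $d/n$ bounded away from $1$. With probability tending to one,*
$$
F=\max\left\{0,\ 1-K\left(\frac1d-\frac1n\right)\right\}+o(1).
$$
*If the maximum is bounded away from zero, the largest entry of $|\Phi^\top y_h|$ identifies the true state after every possible history.*

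The critical dimension is therefore $nK/(n+K)$. For $\nu=1$ it is $(1+o(1))n/q$, so sparsity alone does not permit strong compression. For $q=2$ and $\nu=\lfloor\exp(2^{\beta b}/4)\rfloor$ it is $(1+o(1))2^b$, which is polylogarithmic in $n$.

### 4.2 Comparison with Prediction and Spectral Truncation

Choose $n$ histories that reach the $n$ states of the register. Their matrix of core-test probabilities is the identity, whereas the matrix predicted by any $d$-dimensional linear model has rank at most $d$. By the Eckart–Young theorem, the squared error of the prediction vector averages at least $1-d/n$ over these histories. In the second example above, no model of polylogarithmic dimension does appreciably better than predicting zero. Yet a CPSR of that dimension never loses the state.

Spectral truncation does not share this property. If the diagonal entries of $\Sigma$ are distinct, the rank-$d$ SVD of $P$ retains $d$ coordinates. Its state is then zero from the first visit to any of the other $n-d$ states. A sufficiently small perturbation of the training weights makes these entries distinct while preserving Proposition 4, by the last sentence of Theorem 1.

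## 5. Discussion

The dimension that a CPSR needs for tracking is governed by how many alternatives its recent observations leave open, summed over time. This can be far smaller than the dimension needed for prediction.

### 5.1 Practical Concerns

Prediction error can be a poor guide to the projection size if the model will only supply states to a planner. The recursion (2) describes the relevant quantity. However, our exponent $C_0$ is large, so the error bounds are informative only asymptotically, and we report no experiments.

Below the threshold we prove loss of alignment. We do not prove that every possible decoder fails. For unbalanced systems, the theorem guarantees tracking of the ridge filter, which can differ from the true filter.

### 5.2 Related Work

The closest result is the error propagation theorem of Hamilton et al. (2014). It bounds the mean-square error of sequence probabilities and involves powers of the norms of the compressed operators. Kulesza et al. (2015) and Balle et al. (2019) bound the prediction error of spectral truncations by the discarded singular values. These bounds do not control the normalized state, and they are uninformative on the register when $d\ll n$.

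The idea that filter stability stops errors from accumulating appears in Boyen and Koller (1998) and, for full-rank spectral learning, in Hsu et al. (2012). Here the one-step error can be as large as the signal, and it feeds back through a reused projection. Sun et al. (2016) train predictive filters directly, and Chung et al. (2026) study how accumulated error limits state tracking in recurrent networks. The cross-talk mechanism is familiar from associative sequence memories (Amari, 1972; Düring et al., 1998), where thresholded neurons remove the noise that observations remove here.

It is known that a single random projection acts as ridge regularization with added variance (Dereziński et al., 2020; LeJeune et al., 2024). The matrices $R$ and $D$ and the quantity $\bar d$ correspond to their formulas. Our contribution is the law of the iterated model, its threshold, and its uniformity over all histories.

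The proof uses the Fock space model of free probability (Nica and Speicher, 2006), a factorization in the spirit of Haagerup (1997), and linearization (Haagerup and Thorbjørnsen, 2005). Its main external input is the comparison theory of Bandeira et al. (2023).

### 5.3 Future Directions

It remains to find the threshold for hashed projections and for models that also compress histories. Another question is how the sample complexity of fitted-$Q$ grows as the load approaches one.

## Appendix A.

### A.1 Preliminaries

Exponents written $O(1)$ are absolute and do not depend on $C_0$, which is chosen last. A quantity is *moderate* if it is at most $\Lambda^{O(1)}$. We write $x\approx x'$ if $\|x-x'\|\le\Lambda^{O(1)}\delta$. Since $\Lambda\ge C_0$ and $\delta\le\Lambda^{-C_0}$, we may assume that $\Lambda$ is large and that such errors are below any fixed negative power of $\Lambda$. Note also that $e^{-\Lambda}\le1/d\le\delta$. Put
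$$
\theta=\exp(\Lambda^{-10}),\qquad \ell=\lceil\Lambda^{12}\rceil,\qquad\text{so that }\theta^{-\ell}\le e^{-\Lambda^2}.
$$

From $\|R^{-1}\|\le1+\Lambda$ we get $\bar d=\operatorname{tr}DR\ge d/(1+\Lambda)$ and $\operatorname{tr}\Sigma\le(1+\Lambda)d$. With $p=i-j\ge1$, conditions (R1) and (R2) give
$$
\|J_{i,j}\|\le\Lambda e^{-p/\Lambda},\qquad \|J_{i,j}\|_*\le2\Lambda^2d\,e^{-p/\Lambda},\qquad a_{i,j}\le\Lambda^5e^{-2p/\Lambda}. \tag{5}
$$
We have $\theta^{2p}-1\le2p\Lambda^{-10}e^{p/\Lambda}$ and $\sum_ppe^{-p/\Lambda}\le\Lambda^2$. Hence a regular history satisfies
$$
\sum_{j<i}\theta^{2(i-j)}a_{i,j}r_j\le r_i-1+2\Lambda^{-2}\le r_i-\tfrac12. \tag{6}
$$

Let $w_{i,j}\ge0$ be the entries of $(I-a)^{-1}$, where $a$ is the strictly lower triangular matrix $(a_{i,j})$. Then $w_{i,i}=1$ and $\sum_jw_{i,j}=r_i$. The sums $\sum_j\theta^{2(i-j)}w_{i,j}$ solve (2) with kernel $\theta^{2(i-j)}a_{i,j}$, so (6) and induction bound them by $2r_i$. Therefore
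$$
\sum_{j\ge t-\ell}w_{t,j}\approx r_t. \tag{7}
$$

Next we separate the signal from the noise. Let $g_i=A_i^\top v_i$, so that $A_i=N_i+v_ig_i^\top$, $g_i^\top v_{i-1}=1$ and $\|g_i\|\le\Lambda$. Define
$$
f_i=G^{-1}\Phi R^{-1}v_i,\qquad Y_i=G^{-1}\Phi R^{-1}N_i\Phi^\top,\qquad W_{i,j}=Y_i\cdots Y_{j+1},
$$
with $W_{i,i}=I$. Then $f_t$ is a positive multiple of $y_h^\star$, and $G^{-1}C_{\sigma_i}G$ is a positive multiple of $Y_i+f_ig_i^\top\Phi^\top$. Up to a positive scalar, the state at time $t$ is thus
$$
y_t=\sum_{j\le t}z_jW_{t,j}f_j,\qquad z_0=1,\quad z_{j+1}=g_{j+1}^\top\Phi^\top y_j. \tag{8}
$$

The *window* of a history of length $t$ is $\{s,\dots,t\}$, where $s=\max\{0,t-\ell\}$. A *probe* is either a coordinate vector or the vector $g_{t+1}$ of a regular one-symbol extension. For a subset $S$ of the window, put $y_S=\sum_{j\in S}W_{t,j}f_j$.

**Lemma 5.** *With probability at least $1-e^{-\Lambda}$, the norms $\|G\|$ and $\|G^{-1}\|$ are moderate, and the following hold for every regular history, probe $u$, index $j$ in the window and subset $S$ of the window. The norm $\|\Phi u\|$ is moderate, and*
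$$
\|W_{t,j}\|\le\Lambda^{O(1)}\theta^{-(t-j)}, \tag{9}
$$
$$
u^\top\Phi^\top y_S\approx\mathbb 1[t\in S]\,u^\top v_t, \tag{10}
$$
$$
(\bar d/d)\,\|y_S\|^2\approx\sum_{j\in S}w_{t,j}. \tag{11}
$$

We prove this lemma in A.3–A.5.

### A.2 Proof of Theorem 1

Work on the event of Lemma 5. By (11), each $\|f_j\|$ is moderate. By (9), a product of $\ell$ consecutive matrices $Y_i$ has norm at most $\theta^{-\ell/2}$. Splitting a longer product into such pieces gives
$$
\|W_{t,j}\|\le\Lambda^{O(1)}\theta^{-(t-j)/2}\qquad\text{for all }j\le t.
$$

Let $\epsilon_1=\Lambda^{O(1)}\delta\ge1/d$ bound the error in (10), and put $\epsilon_2=3(\ell+1)\epsilon_1$. We may assume $\epsilon_2\le\Lambda^{-13}$. We claim that along every regular history,
$$
|z_{j+1}/z_j-1|\le\epsilon_2 .
$$

Suppose this holds for all $j<t$. Then $z_t\ne0$, and $|z_j/z_t|\le e^{2\epsilon_2(t-j)}$. This ratio is at most $2$ inside the window and at most $\theta^{(t-j)/4}$ everywhere. In (8), the terms outside the window therefore contribute at most $\Lambda^{O(1)}e^{-\Lambda^2/4}$ to $y_t/z_t$ in norm.

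Apply (10) to each remaining term, with $S=\{j\}$ and $u=g_{t+1}$. Since $g_{t+1}^\top v_t=1$, we obtain
$$
|z_{t+1}/z_t-1|\le2(\ell+1)\epsilon_1+1/d\le\epsilon_2 .
$$
This proves the claim.

Consequently $z_j/z_t\approx1$ inside the window, and
$$
y_t/z_t\approx f_t+y',\qquad y'=y_{\{s,\dots,t-1\}}.
$$
Taking coordinate probes in (10) gives (4). By (7) and (11), after multiplication by $\bar d/d$, the squared norms of $f_t$, $y'$ and $f_t+y'$ are $\approx1$, $\approx r_t-1$ and $\approx r_t$ respectively. Hence $f_t^\top y'\approx0$ and $y_t\ne0$, and (3) follows.

Finally, suppose the parameters have relative error at most $\delta$. The norms of $G$, $G^{-1}$ and $Y_i+f_ig_i^\top\Phi^\top$ are moderate. So the errors amount to replacing $Y_i$ and $f_0$ in (8) by $\hat Y_i\approx Y_i$ and $\hat f_0\approx f_0$.

On a window, let $\mathbf Y$ have the blocks $Y_i$ just below its diagonal. The matrix $(I-\theta\mathbf Y)^{-1}$ has blocks $\theta^{i-j}W_{i,j}$, so its norm is moderate by (9) applied to prefixes. A Neumann series gives $(I-\theta\hat{\mathbf Y})^{-1}\approx(I-\theta\mathbf Y)^{-1}$. Thus (9)–(11) hold for the perturbed quantities, and the argument above applies to them. ∎

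### A.3 The Free Model

Fix a regular history, a probe $u$, a set $S$ and $\vartheta\in\{1,\theta\}$. Bold letters denote block matrices and vectors indexed by the window, on which ordinary matrices act blockwise. Let $\mathbf N$ have block $\vartheta N_i$ in position $(i,i-1)$ and zeros elsewhere. Put
$$
\mathbf K=\Sigma-R^{-1}\mathbf N,\qquad \mathbf J=(I-\mathbf N)^{-1}R-I.
$$
Since $I+\mathbf K=R^{-1}(I-\mathbf N)$, we have $I+\mathbf J=(I+\mathbf K)^{-1}$. The blocks of $\mathbf J$ are $\mathbf J_{i,i}=-D$ and $\mathbf J_{i,j}=\vartheta^{i-j}J_{i,j}$ for $j<i$.

Let $\mathbf x$ have blocks $x_j=\mathbb 1[j\in S]v_j$, so that $\mathbf N\mathbf x=0$. Because $\Phi\mathbf K\Phi^\top=G(I-\vartheta\mathbf Y)$,
$$
\bigl[(\Phi\mathbf K\Phi^\top)^{-1}\bigr]_{i,j}=\vartheta^{i-j}W_{i,j}G^{-1}\qquad(j\le i). \tag{12}
$$
In particular, for $\vartheta=1$ the last block of $(\Phi\mathbf K\Phi^\top)^{-1}\Phi R^{-1}\mathbf x$ is $y_S$.

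We first study these expressions with the Gaussian entries replaced by free semicircular variables. Take the full Fock space over $\mathbb C^{d\times n}$, with vacuum $\Omega$ and creation operators $l_{\alpha k}$. These operators are isometries with orthogonal ranges, they raise the degree by one, and $l_{\alpha k}^*\Omega=0$. The operators $l_{\alpha k}+l_{\alpha k}^*$ form a free semicircular family in the vacuum state.

Define $d\times n$ operator matrices
$$
\Psi_+=d^{-1/2}(l_{\alpha k}),\qquad \Psi_-=d^{-1/2}(l_{\alpha k}^*),\qquad \Psi=\Psi_++\Psi_- .
$$
Identify a scalar vector $x$ with $x\otimes\Omega$. For any scalar $n\times n$ matrix $X$,
$$
\Psi_+^*\Psi_+=I,\qquad \Psi_-X\Psi_-^*=\frac{\operatorname{tr}X}{d}I,\qquad \Psi_-x=0. \tag{13}
$$

**Lemma 6.** *For both values of $\vartheta$, the operator $\Psi\mathbf K\Psi^*$ has an inverse of moderate norm. For $\vartheta=1$, the last block $\psi$ of $(\Psi\mathbf K\Psi^*)^{-1}\Psi R^{-1}\mathbf x$ satisfies*
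$$
\langle\Psi u,\psi\rangle\approx\mathbb 1[t\in S]\,u^\top v_t,\qquad (\bar d/d)\|\psi\|^2\approx\sum_{j\in S}w_{t,j}.
$$

**Proof.** We first note that, for $j<i$ and $j'\le i$ with $j'\ne j$,
$$
|\operatorname{tr}\mathbf J_{i,j}|\le3\delta d,\qquad |\langle\mathbf J_{i,j},\mathbf J_{i,j'}\rangle|\le3\delta d. \tag{14}
$$
To see this, let $p$ be the total exponent of $\vartheta$ in the expression. If $p\le\Lambda^{10}$, use (R3) and $\vartheta^p\le e$. Otherwise, (5) bounds the expression by $2\Lambda^3d\,e^{-p/(2\Lambda)}\le1$.

*Factorization.* Let
$$
F_1=I-\Psi_-\mathbf J\Psi_+^*,\qquad F_2=I+\Psi_+\mathbf K\Psi_+^*,\qquad F_3=I-\Psi_+\mathbf J\Psi_-^* .
$$
Using (13) and $\mathbf J\mathbf K=\mathbf K\mathbf J=-\mathbf J-\mathbf K$, we find $F_2F_3=I+\Psi_+\mathbf K\Psi^*$, and then
$$
F_1F_2F_3=\Psi\mathbf K\Psi^*+\bigl(I+\Psi_-\mathbf J\Psi_-^*\bigr).
$$
The diagonal blocks of the bracket vanish because $\operatorname{tr}D=d$. Its remaining blocks are $(\operatorname{tr}\mathbf J_{i,j}/d)I$. By (14),
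$$
\Psi\mathbf K\Psi^*\approx F_1F_2F_3. \tag{15}
$$

*Inverting the factors.* The inverse of $F_2$ is $I+\Psi_+\mathbf J\Psi_+^*$, which has moderate norm. For the other two factors, put $\mathsf c(X)=\Psi_+X\Psi_-^*$. By (13),
$$
\mathsf c(X)^*\mathsf c(X')=d^{-1}\langle X,X'\rangle I. \tag{16}
$$
Give matrices the inner product $d^{-1}\langle\cdot,\cdot\rangle$. Then (16) shows that the linear map $X_1\otimes\cdots\otimes X_p\mapsto\mathsf c(X_1)\cdots\mathsf c(X_p)$ is an isometry from the Hilbert tensor power into the bounded operators.

Define tensors by $\xi^{(0)}_{i,j}=\mathbb 1[i=j]$ and $\xi^{(p)}_{i,j}=\sum_k\mathbf J_{i,k}\otimes\xi^{(p-1)}_{k,j}$. The $(i,j)$ block of $(I-F_3)^p$ has norm $\|\xi^{(p)}_{i,j}\|$. So does the $(i,j)$ block of $(I-F_1)^p$, because $\Psi_-X\Psi_+^*=\mathsf c(X^\top)^*$, and reversing and transposing tensor factors preserves norms. By (14),
$$
\|\xi^{(p)}_{i,j}\|^2\le\sum_{k=s}^i\left(d^{-1}\|\mathbf J_{i,k}\|_F^2+3\ell\delta\right)\|\xi^{(p-1)}_{k,j}\|^2 .
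$$
On the other hand, (6) and $\|D\|_F^2=d-\bar d$ give
$$
\sum_{k=s}^i\left(d^{-1}\|\mathbf J_{i,k}\|_F^2+3\ell\delta\right)r_k\le r_i-\frac{\bar d}{2d}+\Lambda^{O(1)}\delta\le\left(1-\frac1{4\Lambda^2}\right)r_i .
$$
By induction, $\|\xi^{(p)}_{i,j}\|^2\le(1-1/(4\Lambda^2))^pr_i$. The Neumann series for $F_1^{-1}$ and $F_3^{-1}$ therefore converge and have moderate norms. By (15), $\Psi\mathbf K\Psi^*$ is invertible and its inverse is $\approx(F_1F_2F_3)^{-1}$. This proves the first assertion.

*The response to $\mathbf x$.* Let $\vartheta=1$. From $\mathbf N\mathbf x=0$ and (13),
$$
F_1F_2\Psi_+\mathbf x=F_1\Psi_+R^{-1}\mathbf x=\Psi R^{-1}\mathbf x .
$$
Hence $\psi\approx\psi_t$, where $(\psi_i)=F_3^{-1}\Psi_+\mathbf x$. These vectors have moderate norms and satisfy
$$
\psi_i=\Psi_+x_i+\sum_{k=s}^i\mathsf c(\mathbf J_{i,k})\psi_k .
$$
The first term has degree one, and the sum has components only in degrees at least two. Since $\Psi u=\Psi_+u$, it follows that $\langle\Psi u,\psi_t\rangle=u^\top x_t$.

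Taking squared norms and using (14) and (16), we get
$$
\|\psi_i\|^2\approx\|x_i\|^2+\sum_{k=s}^id^{-1}\|\mathbf J_{i,k}\|_F^2\,\|\psi_k\|^2 .
$$
Put $\rho_i=(\bar d/d)\|\psi_i\|^2$ and move the term $k=i$ to the left. This gives
$$
\rho_i\approx\mathbb 1[i\in S]+\sum_{s\le k<i}a_{i,k}\rho_k .
$$
The inverse of this triangular system has entries $w_{i,j}$, with row sums at most $\Lambda$. Thus $\rho_t\approx\sum_{j\in S}w_{t,j}$. ∎

### A.4 From the Free Model to Gaussian Projections

We use Theorems 2.1 and 2.8 of Bandeira et al. (2023), in the following form. Let $X=X_0+\sum_{k\ge1}\zeta_kX_k$, where the $X_k$ are self-adjoint $m\times m$ matrices, $m\ge2$, and the $\zeta_k$ are independent standard Gaussians. Let $X_{\rm free}$ be obtained by replacing the $\zeta_k$ with a free semicircular family. Put
$$
\sigma(X)^2=\Bigl\|\sum_{k\ge1}X_k^2\Bigr\|,\qquad v(X)^2=\sup_{\|B\|_F\le1}\sum_{k\ge1}|\operatorname{tr}X_kB|^2 .
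$$

1. With probability at least $1-e^{-\tau^2}$, every eigenvalue of $X$ lies within $O\bigl(\sqrt{v(X)\sigma(X)}(\log m)^{3/4}+v(X)\tau\bigr)$ of the spectrum of $X_{\rm free}$.
2. For a matrix $Z$ with $\operatorname{Im}Z\succ0$, the matrix $\mathbb E(X-Z)^{-1}$ differs in norm from the vacuum expectation of $(X_{\rm free}-Z)^{-1}$ by at most $v(X)^2\sigma(X)^2\|(\operatorname{Im}Z)^{-5}\|$.

**Lemma 7.** *Fix a regular history, a probe $u$ and a set $S$. With probability at least $1-e^{-\Lambda^{17}}$, the matrix $(\Phi\mathbf K\Phi^\top)^{-1}$ has moderate norm for both values of $\vartheta$, and (10) and (11) hold.*

**Proof.** The quantities $\|\mathbf K\|$ and $\|\mathbf K\|_*/d$ are moderate. Use the SVD to write $\mathbf K=\mathbf U\mathbf V^\top$, where each factor has squared operator norm $\|\mathbf K\|$ and squared Frobenius norm $\|\mathbf K\|_*$. Let $\mathbf u$ have last block $u$ and zeros elsewhere, and put
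$$
L=\begin{pmatrix}0&\Phi\mathbf U&-\Phi R^{-1}\mathbf x&0\\-\mathbf V^\top\Phi^\top&I&0&0\\0&0&1&0\\-\mathbf u^\top\Phi^\top&0&0&1\end{pmatrix},\qquad X=\begin{pmatrix}0&L\\L^\top&0\end{pmatrix}.
$$
The upper left block of $L^{-1}$ is $(\Phi\mathbf K\Phi^\top)^{-1}$. Let $e=(0,0,1,0)^\top$. For $\vartheta=1$, the vector $L^{-1}e$ contains $y_S$ as a sub-block, and its last entry is $u^\top\Phi^\top y_S$.

The random part of $X$ is a sum of $O(\ell)$ blocks of the form $\Phi V$ or its transpose, where $\|V\|$ and $\|V\|_F/\sqrt d$ are moderate. One such block and its transpose contribute $O(\|V\|+\|V\|_F/\sqrt d)$ to $\sigma(X)$ and $O(\|V\|/\sqrt d)$ to $v(X)$. Both parameters are subadditive. Hence $\sigma(X)$ and $\sqrt d\,v(X)$ are moderate, and $\log m=O(\Lambda)$.

By (13), $\|\Psi V\|\le\|V\|+\|V\|_F/\sqrt d$. Block elimination and Lemma 6 now show that $\|X_{\rm free}^{-1}\|$ is moderate. In the first quoted result take $\tau=\Lambda^9$, which gives a distance of $\Lambda^{O(1)}d^{-1/4}$. It follows that $\|X^{-1}\|\le2\|X_{\rm free}^{-1}\|$, except with probability $e^{-\Lambda^{18}}$. This proves the norm assertion.

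Now let $\vartheta=1$. Put $\omega=d^{-1/8}$ and $Z=\mathrm i\omega T$, where $T$ is real symmetric and $I\preceq T\preceq2I$. Since $\|(X-Z)^{-1}\|\le1/\omega$, any fixed entry of this resolvent is a $v(X)\omega^{-2}$-Lipschitz function of the Gaussians. By Gaussian concentration and the second quoted result, that entry differs from its free counterpart by at most
$$
\Lambda^{O(1)}\bigl(d^{-1/2}\omega^{-2}+d^{-1}\omega^{-5}\bigr)\le\Lambda^{O(1)}\omega^2,
$$
except with probability $e^{-\Lambda^{18}}$. Both $X$ and $X_{\rm free}$ satisfy
$$
(X-Z)^{-1}=X^{-1}+\mathrm i\omega X^{-1}TX^{-1}+O(\Lambda^{O(1)}\omega^2).
$$
So a fixed entry of $X^{-1}$ is $\approx$ its free counterpart. Taking imaginary parts and dividing by $\omega$ gives the same conclusion for a fixed diagonal entry of $X^{-1}TX^{-1}$.

Finally, $X^{-1}(e,0)=(0,L^{-1}e)$. The first comparison therefore applies to $u^\top\Phi^\top y_S$. For the second, let $E$ project onto the sub-block containing $y_S$, and subtract the results for $T=I+E$ and $T=I$. This compares $\|y_S\|^2$ with $\|\psi\|^2$. Lemma 6 now gives (10) and (11). Only a bounded number of events were used. ∎

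### A.5 Proof of Lemma 5

For a fixed matrix $V$, the standard Gaussian norm bound gives $\|\Phi V\|\le\|V\|_F/\sqrt d+2\|V\|$, except with probability $e^{-d/2}$. Thus we may assume that $\|G\|$ is moderate and $\|\Phi\|\le3\sqrt n$.

There are infinitely many histories, so we first reduce to finitely many. Let $\ell'=\lceil\Lambda^{15}\rceil$. Group the pairs consisting of a regular history and a probe according to:

- the last $\ell+\ell'$ symbols of the history, or the whole history if it is shorter;
- the coordinate or next symbol that defines the probe.

There are $e^{O(\Lambda^{16})}$ groups. Choose one representative of each, and apply Lemma 7 for all sets $S$, together with the Gaussian bound for $\|\Phi u\|$. Since $d\ge\Lambda^{8C_0}$, the total failure probability is at most $e^{-\Lambda}$. By (12), $\|G^{-1}\|$ is moderate and (9) holds for the representatives. So all the assertions hold for them.

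Now consider another history in a group. It shares with the representative the $\ell'$ symbols preceding the window. Let $B$ be the product of the matrices $RM_\sigma\Sigma$ over these symbols, scaled to have norm one. For either history, the corresponding product of the $A_i$ is a multiple of $B$ with norm at least one. By (1) and (R2), the vector $v_s$ of either history satisfies
$$
\|(I-v_sv_s^\top)B\|\le\Lambda e^{-\Lambda^{14}}.
$$
Both vectors are therefore close to the line spanned by a fixed leading left singular vector of $B$. Up to sign, they differ by at most $3\Lambda e^{-\Lambda^{14}}$. The assertions are invariant under changing the sign of all the $v_i$ in the window.

The window's symbols and $v_s$ determine its remaining $v_i,A_i,N_i,g_i$, its numbers $w_{t,j}$, and the probe. By (R1), each step magnifies a small difference in these vectors and matrices by at most a moderate factor. Each quantity in (9)–(11), and $\Phi u$, is a sum of $e^{O(\ell)}$ products of $O(\ell)$ factors of norm $e^{O(\Lambda)}$. These quantities therefore differ between the two histories by at most
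$$
e^{O(\Lambda\ell)}e^{-\Lambda^{14}}\le e^{-\Lambda^3}\le\min\{\delta,\theta^{-\ell}\}.
$$
The assertions extend to every member of the group. ∎

### A.6 Proofs of Corollaries 2 and 3

For Corollary 2, apply Theorem 1 with $\Lambda'=d^{10\beta}$. Conditions (R1)–(R3) remain valid for this larger parameter. The error is at most $2d^{1/20-1/8}\le d^{-2\beta}$, since $d^\beta\ge\Lambda\ge3$.

If $\sup_hr_h\le d^{2\beta}$, every possible history is regular, and (3) gives the result. Otherwise take a shortest possible history with $r_h>d^{2\beta}$. By (5), the load is at most $\Lambda^6$, so $r_h\le1+d^{8\beta}\le\Lambda'$. This history is regular. Hence both $F$ and $1/\sup_hr_h$ lie between $0$ and $2d^{-2\beta}\le d^{-\beta}$.

If $\gamma<1$, induction in (2) gives $r_h\le1/(1-\gamma)$. If $a_{i,j}$ depends only on $i-j$, then $r_i$ is non-decreasing, and a finite limit must satisfy $r=1+\gamma r$. The limit is therefore $1/(1-\gamma)$ for $\gamma<1$ and infinite otherwise.

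For Corollary 3, each $A_i$ and $J_{i,j}$ has rank at most $\kappa$. Thus (R1) holds, (R3) holds with $\eta=\kappa\Lambda^2/d$, and $\gamma\le\kappa\Lambda^4/d$. For large $C_1$, both $\gamma$ and the error in Theorem 1 are at most $\epsilon/2$. Then $r_h\le1/(1-\gamma)\le2$, so all possible histories are regular, and Theorem 1 applies. ∎

### A.7 Proof of Proposition 4

Here $D=(d/n)I$, $R=(1-d/n)I$, $\bar d=d(1-d/n)$ and $\|\Sigma\|=d/(n-d)$. Each $A_i=M_{\sigma_i}$ is a partial permutation with $q^{b-1}$ ones.

A possible word of length $k\le b$ reveals the initial location and the first $k$ cells, so it is consistent with exactly $q^{b-k}$ states. By (1), for $k=i-j\le b$, the matrix $N_i\cdots N_{j+1}$ is a partial permutation with $q^{b-k}-1$ ones. It vanishes for $k\ge b$. Therefore
$$
a_{i,j}=\left(\frac1d-\frac1n\right)\max\{0,\ q^{b-(i-j)}-1\},\qquad \gamma=K\left(\frac1d-\frac1n\right).
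$$

A word of length $1\le k<b$ returns at most one state to itself. Indeed, it determines the location and the first $k$ cells, and the equations $x_{i+k}=x_i$ determine the rest. Hence $|\operatorname{tr}J_{i,j}|\le1$.

For $j'<j$, a common non-zero entry of $J_{i,j'}$ and $J_{i,j}$ gives, by injectivity, a state returned to itself by $\sigma_{j'+1}\cdots\sigma_j$. There is at most one such entry. So (R3) holds with $\eta=1/d$.

For large $d$, the value $\Lambda=d^\beta$ exceeds $b$, $q^{b-1}/d$, $\|\Sigma\|$ and $\log n\ge\log|\mathcal A\times\mathcal O|$. Thus (R1) and (R2) hold, and Corollary 2 gives the formula for $F$. If $1-\gamma$ is bounded below by a positive constant, then (R4) also holds for all possible histories. Equation (4) then applies with $\epsilon\to0$, which identifies the state. ∎

## References

S. Amari. Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Transactions on Computers*, 1972.

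B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 2019. arXiv:1711.05994.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 2023. arXiv:2108.06312.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

J. Chung, H. Choi, and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. In *NeurIPS*, 2020.

A. Düring, A. C. C. Coolen, and D. Sherrington. Phase diagram and storage capacity of sequence processing neural networks. *Journal of Physics A*, 1998.

D. Ernst, P. Geurts, and L. Wehenkel. Tree-based batch mode reinforcement learning. *Journal of Machine Learning Research*, 2005.

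U. Haagerup. On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Institute Communications*, 1997.

U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 2005.

W. Hamilton, M. Milani Fard, and J. Pineau. Efficient learning and planning with compressed predictive states. *Journal of Machine Learning Research*, 2014. arXiv:1312.0286.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

A. Kulesza, N. Jiang, and S. Singh. Low-rank spectral learning with weighted loss functions. In *AISTATS*, 2015.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2211.03751.

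M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *NIPS*, 2001.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*, 2004.

W. Sun, A. Venkatraman, B. Boots, and J. A. Bagnell. Learning to filter with predictive state inference machines. In *ICML*, 2016.
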